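\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\UU}{\mathbf{U}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[An explicit null control for stochastic heat equations]
{An explicit null control for forward stochastic heat equations with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
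We give a short proof of a theorem of Boulite, Elgrou, Maniar and Oukdach: on a smooth bounded domain, the stochastic heat equation with dynamic boundary conditions of surface diffusion type is null controllable by one drift control, acting on a nonempty open set during a set of times of positive measure. As in their work, the coefficients are bounded, adapted, independent of the space variable, and the same in the bulk and on the boundary. The control is a scalar stochastic exponential times an explicit deterministic control, so no adjoint equation or duality argument is needed. We also prove the underlying spectral inequality, by one application of the divergence theorem. Their approximate controllability criterion and observability inequality follow from the same control.
\end{abstract}

\maketitle

\section{Introduction and main results}

Fix $T>0$, a bounded connected open set $G\subset\mathbb{R}^N$, $N\geq2$, with smooth boundary $\Gamma$, and a nonempty open set $G_0\subset G$. Fix also a measurable set $E\subset(0,T)$ of Lebesgue measure $\m(E)>0$; after removing a null set, we may suppose that it is Borel. We write $\chi$ for characteristic functions, $\nu$ for the outer unit normal, and $\nabla_\Gamma$, $\Delta_\Gamma$ for the tangential gradient and the Laplace--Beltrami operator. The state space is
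$$\LL=L^2(G,dx)\times L^2(\Gamma,d\sigma),$$
with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.

Let $W$ be a real standard Brownian motion on a complete probability space $(\Omega,\F,\mathbb{P})$, and let $\{\F_t\}_{t\ge0}$ be its augmented natural filtration. A subscript $\F_t$ on a function space means that its elements are $\F_t$-measurable. A subscript $\F$ means that they are adapted processes, taken as usual in progressively measurable versions. The space of controls is
$$\mathcal{U}=L^\infty_\F(0,T;L^2(\Omega;L^2(G))),\qquad
|u|_{\mathcal U}^2=\operatorname*{ess\,sup}_{0<t<T}\EE|u(t)|^2_{L^2(G)}.$$

Given bounded real adapted processes $a,b\in L^\infty_\F(0,T)$, we consider
\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=[a(t)y+\chi_E(t)\chi_{G_0}(x)u]\,dt+b(t)y\,dW(t)&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=a(t)y_\Gamma\,dt+b(t)y_\Gamma\,dW(t)&\text{on }(0,T)\times\Gamma,\\
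y_\Gamma=y|_\Gamma&\text{on }(0,T)\times\Gamma,\\
(y,y_\Gamma)|_{t=0}=\Y_0\in L^2_{\F_0}(\Omega;\LL),
\end{cases}
\end{equation}
and put $\Y=(y,y_\Gamma)$. The system is \emph{null controllable} at time $T$ if, for every $\Y_0$, the set $\{\Y(T):u\in\mathcal U\}$ contains $0$. It is \emph{approximately controllable} at time $T$ if this set is always dense in $L^2_{\F_T}(\Omega;\LL)$. To express the constants, we set
$$\delta=2|a|_{L^\infty_\F(0,T)}+|b|^2_{L^\infty_\F(0,T)},\qquad
\mu_s=\min\{1,\m(E\cap(s,T))\}\quad(0\le s<T).$$

Our purpose is to give a simple proof of the following result. It is \cite[Theorem 1.1]{BEMO}, with the dependence of the cost on $E$, $T$, $a$ and $b$ made explicit.

\begin{thm}\label{thm:null}
System \eqref{sys} is null controllable at time $T$. More precisely, there is $C_0>0$, depending only on $G$ and $G_0$, such that every $\Y_0\in L^2_{\F_0}(\Omega;\LL)$ is driven to $\Y(T)=0$, $\mathbb P$-a.s., by a control $u\in\mathcal U$ with
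$$|u|^2_{\mathcal U}\leq e^{\delta T+C_0/\mu_0}\,\EE|\Y_0|^2.$$
\end{thm}

The other two theorems of \cite{BEMO} come from the same construction.

\begin{thm}\label{thm:approx}
Approximate controllability of \eqref{sys} at time $T$ holds exactly when $\m(E\cap(s,T))>0$ for every $s\in[0,T)$.
\end{thm}

The last result concerns the adjoint system, with unknowns $\Z=(z,z_\Gamma)$ and $(Z,\widehat Z)$:
\begin{equation}\label{adj}
\begin{cases}
dz+\Delta z\,dt=-[a(t)z+b(t)Z]\,dt+Z\,dW(t)&\text{in }(s,T)\times G,\\
dz_\Gamma+(\Delta_\Gamma z_\Gamma-\partial_\nu z)\,dt=-[a(t)z_\Gamma+b(t)\widehat Z]\,dt+\widehat Z\,dW(t)&\text{on }(s,T)\times\Gamma,\\
z_\Gamma=z|_\Gamma&\text{on }(s,T)\times\Gamma,\\
\Z(T)=\Z_T\in L^2_{\F_T}(\Omega;\LL).
\end{cases}
\end{equation}

\begin{thm}\label{thm:obs}
Let $s\in[0,T)$ satisfy $\m(E\cap(s,T))>0$. With $C_0$ as above, every solution of \eqref{adj} obeys
$$\EE|\Z(s)|^2\leq e^{\delta T+C_0/\mu_s}\bigg(\int_{E\cap(s,T)}\big(\EE|z(t)|^2_{L^2(G_0)}\big)^{1/2}dt\bigg)^2.$$
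\end{thm}

\begin{rmk}
Here is how the argument compares with the original one.
\begin{enumerate}[1.]
\item The proof in \cite{BEMO} quotes a spectral inequality and works with \eqref{adj}. It passes through an It\^o estimate for high frequencies, an interpolation inequality, a sequence accumulating at a density point of $E$, a telescoping series, the Hahn--Banach theorem, and a representation theorem for the dual of a space of adapted processes. Our proof of Theorem \ref{thm:null} uses neither \eqref{adj} nor any of these six steps. The control is
$$u(t)=M_0(t)F_0(t)\Y_0,$$
where $M_0$ is a scalar stochastic exponential (Lemma \ref{lm:var}) and the deterministic operators $F_0(t)$ are given by an explicit recursion (Proposition \ref{prop:det}).
\item We prove the spectral inequality as well, in Section \ref{sec3}. Thus no controllability theorem, Carleman estimate or unique continuation result is assumed. A reader who accepts that inequality, as \cite{BEMO} does, can skip its proof; what remains of the proof of Theorem \ref{thm:null} is about a page.
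\end{enumerate}
\end{rmk}

In the deterministic theory, the alternation of low-frequency control and free decay is due to Lebeau and Robbiano \cite{LR}. It was adapted to measurable sets of times by G.~Wang \cite{Wang}; see \cite{PW} for the telescoping method. Cutting $E$ into pieces of prescribed measure, which avoids density points, appears in observability proofs by M.~Wang and C.~Zhang \cite[Proposition 2.2]{WZ} and in \cite[Section 5.1]{Deg}. For dynamic boundary conditions, null controllability was proved in \cite{MMS}, and the spectral inequality is due to Maniar, Oukdach and Zouhair \cite{MOZ}. Our proof of the latter uses the harmonic extension of \cite{JL,LZ}, the weights of Fursikov and Imanuvilov \cite{FI}, and the idea of working with one global elliptic Carleman estimate, as in Boyer, Hubert and Le Rousseau \cite{BHL}. We arrange the weight so that the dynamic boundary condition enters only through the energy identity.

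In the stochastic theory, Tang and Zhang \cite{TZ} treated general coefficients with a second control in the noise. For space-independent coefficients and Dirichlet conditions, the single-control results go back to L\"u \cite{Lu}; see also Yang and Zhong \cite{YZ}. Closest in spirit to our proof are the works of Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} (Dirichlet conditions) and of Hern\'andez-Santamar\'ia and Peralta \cite{HP} (the torus). They allow more general noises, control on a whole time interval, and also avoid the adjoint equation, by iterating feedback laws that are analyzed through weighted It\^o estimates. The inverse Gram operator used in Section \ref{sec4} occurs in \cite[Section 3.1]{HP}. We replace such stochastic estimates by the classical exponential change of unknown of Doss--Sussmann type \cite{Doss,Suss}. It has been applied to control problems before, for instance in \cite{Resc}, and it is used for the uncontrolled equation in \cite{HLP}. For \eqref{sys} the transformed equation has no random coefficient, so the control is automatically adapted.

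Section \ref{sec2} gives the solution formula, and Section \ref{sec3} proves the spectral inequality. The three theorems are established in Section \ref{sec4}. Section \ref{sec5} comments on the limits of the method.

\section{Well-posedness and a solution formula}\label{sec2}

The operator
$$\A=\begin{pmatrix}\Delta&0\\-\partial_\nu&\Delta_\Gamma\end{pmatrix},\qquad
\mathcal D(\A)=\{(v,v_\Gamma)\in H^2(G)\times H^2(\Gamma):v_\Gamma=v|_\Gamma\},$$
is self-adjoint on $\LL$; see \cite{MMS}. Green's formula gives the energy identity
\begin{equation}\label{energy}
\langle-\A\xi,\xi\rangle=\int_G|\nabla v|^2dx+\int_\Gamma|\nabla_\Gamma v_\Gamma|^2d\sigma,\qquad \xi=(v,v_\Gamma)\in\mathcal D(\A).
\end{equation}
Since $\mathcal D(\A)$ embeds compactly in $\LL$, there is an orthonormal basis $(\Psi_j)_{j\ge1}$ with $-\A\Psi_j=\lambda_j\Psi_j$ and $0\le\lambda_j\to\infty$. Let $V_r=\operatorname{span}\{\Psi_j:\lambda_j\le r\}$, and let $\Pi_r$ be the orthogonal projection onto $V_r$. The operator $e^{t\A}$ has norm at most $1$ on $\LL$, and at most $e^{-rt}$ on $V_r^\perp$.

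Define the orthogonal projection $B(v,v_\Gamma)=(\chi_{G_0}v,0)$, and identify $u$ with $(u,0)$. Then \eqref{sys} reads
\begin{equation}\label{abs}
d\Y=(\A\Y+a\Y+\chi_EBu)\,dt+b\Y\,dW.
\end{equation}
For $s\in[0,T)$, $\Y(s)\in L^2_{\F_s}(\Omega;\LL)$ and $u\in\mathcal U$, this equation has a unique mild solution in $L^2_\F(\Omega;C([s,T];\LL))$; see \cite[Chapter 3]{LuZhang}. Likewise, \eqref{adj} has a unique mild solution with $\Z$ in that space and $(Z,\widehat Z)\in L^2_\F(s,T;\LL)$; see \cite[Chapter 4]{LuZhang}. The second fact is needed only for Theorem \ref{thm:obs}.

For $0\le s\le t\le T$, put
$$M_s(t)=\exp\bigg(\int_s^t\Big(a-\frac{b^2}{2}\Big)d\tau+\int_s^tb\,dW\bigg).$$

\begin{lm}\label{lm:var}
The solution of \eqref{abs} on $[s,T]$ satisfies, almost surely,
\begin{equation}\label{var}
\Y(T)=M_s(T)\bigg(e^{(T-s)\A}\Y(s)+\int_s^Te^{(T-t)\A}\chi_E(t)B\,\frac{u(t)}{M_s(t)}\,dt\bigg).
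\end{equation}
Moreover,
\begin{equation}\label{mom}
\EE[M_s(t)^2\mid\F_s]\le e^{\delta(t-s)},\qquad \EE[M_s(t)\mid\F_s]\ge e^{-\delta(t-s)}.
\end{equation}
\end{lm}

\begin{proof}
The coordinate $y_j=\langle\Y,\Psi_j\rangle$ solves the scalar equation
$$dy_j=\big[(a-\lambda_j)y_j+\chi_E\langle Bu,\Psi_j\rangle\big]dt+by_j\,dW.$$
Since $dM_s^{-1}=M_s^{-1}[(b^2-a)\,dt-b\,dW]$, It\^o's product rule yields
$$d\big(e^{\lambda_jt}M_s^{-1}y_j\big)=e^{\lambda_jt}M_s^{-1}\chi_E\langle Bu,\Psi_j\rangle\,dt.$$
Integration gives the $j$-th coordinate of \eqref{var}. The integral in \eqref{var} exists path by path, because $M_s$ is continuous and positive.

For $k=1,2$, the process $N_k(t)=\exp\big(k\int_s^tb\,dW-\frac{k^2}{2}\int_s^tb^2d\tau\big)$ is a martingale with $N_k(s)=1$, as $b$ is bounded. Now \eqref{mom} follows from
$$M_s(t)^2=N_2(t)\,e^{\int_s^t(2a+b^2)d\tau},\qquad M_s(t)=N_1(t)\,e^{\int_s^ta\,d\tau}.\qedhere$$
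\end{proof}

\section{Observability of low frequencies}\label{sec3}

This section is deterministic. It proves the spectral inequality of \cite{MOZ} in the following form.

\begin{prop}\label{prop:spec}
There is $K>0$, depending only on $G$ and $G_0$, such that
\begin{equation}\label{spec}
|\xi|^2\le e^{K\sqrt r}\,|B\xi|^2\qquad\text{for all }r\ge1\text{ and }\xi\in V_r.
\end{equation}
\end{prop}

We use a standard consequence of the existence of Morse functions (\cite[Lemma 1.1]{FI}, \cite[Lemma 2.68]{Coron}): for every nonempty open set $G_1\Subset G$ there is $\eta\in C^\infty(\overline G)$ with
\begin{equation}\label{eta}
\eta>0\ \text{ in }G,\qquad\eta=0\ \text{ on }\Gamma,\qquad\nabla\eta\ne0\ \text{ in }\overline G\setminus G_1.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:spec}]
In this proof $s\ge0$ is an extra space variable, $\nabla$, $\dv$ and $\Delta$ act in $(s,x)$, and $\nabla'=(\partial_s,\nabla_\Gamma)$. The positive constants $c$ and $C$ depend only on $G$ and $G_0$, and may vary from line to line.

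\smallskip
\noindent\emph{Step 1. Harmonic extension.}
For $\xi=\sum_{\lambda_j\le r}\xi_j\Psi_j$, let
$$\UU(s)=\big(U(s,\cdot),U(s,\cdot)|_\Gamma\big)=\sum_{\lambda_j\le r}\frac{\sinh(s\sqrt{\lambda_j})}{\sqrt{\lambda_j}}\,\xi_j\Psi_j,$$
where the quotient means $s$ if $\lambda_j=0$. Then $\Delta U=0$, $\UU(0)=0$, $\partial_s\UU(0)=\xi$, and
\begin{equation}\label{U1}
s|\xi|\le|\UU(s)|\le se^{s\sqrt r}|\xi|.
\end{equation}
By \eqref{energy} and $\cosh^2=1+\sinh^2$, we have for each $s$
\begin{equation}\label{U2}
\int_G|\nabla U|^2dx+\int_\Gamma|\nabla'U|^2d\sigma
=|\partial_s\UU|^2-\langle\A\UU,\UU\rangle\le|\xi|^2+2r|\UU|^2.
\end{equation}

\smallskip
\noindent\emph{Step 2. The weight.}
Take a ball $G_1\Subset G_0$ and a function $0\le\zeta\in C_c^\infty(G_0)$ equal to $2$ on $G_1$. Multiply $\eta$ in \eqref{eta} by a large constant, so that $\eta\ge\zeta$ in $G$ and $|\nabla\eta|\ge4+|\nabla\zeta|$ in $\overline G\setminus G_1$. Set
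$$\theta(s,x)=\eta(x)-\sqrt{1+(s-1+\zeta(x))^2},\qquad\theta_0(s)=-\sqrt{1+(s-1)^2}.$$
As $t\mapsto\sqrt{1+t^2}$ is $1$-Lipschitz, $\theta\ge\theta_0$, with equality for $x\in\Gamma$. The gradient of $\theta$ never vanishes for $s\ge0$: we have $\partial_s\theta<0$ if $x\in G_1$, and $|\nabla_x\theta|\ge4$ otherwise. Fix $\ell>2$ so large that
\begin{equation}\label{top}
\max_{\overline G}\theta(\ell,\cdot)<\theta_0(2),
\end{equation}
and let $D=(0,\ell)\times G$ and $\Sigma=(0,\ell)\times\Gamma$. Let $H>0$ bound the operator norm of the Hessian $\theta''$ on $\overline D$, and fix $\gamma>0$ with $\gamma|\nabla\theta|^2\ge3H$ on $\overline D$. For a parameter $\tau\ge1$, define
$$\varphi=e^{\gamma\theta},\qquad w=e^{\tau\varphi}U,\qquad\rho(s)=\exp\big(2\tau e^{\gamma\theta_0(s)}\big),\qquad I=\int_0^\ell\rho(s)|\UU(s)|^2ds.$$
The function $\rho\ge1$ is symmetric about $s=1$ and decreases for $s\ge1$, where $|\UU(s)|\ge|\xi|$. Together with $\theta\ge\theta_0$, this gives
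\begin{equation}\label{I}
\rho(2)|\xi|^2\le I,\qquad|\xi|^2\int_0^\ell\rho\,ds\le2I,\qquad I\le\int_Dw^2+\int_\Sigma w^2.
\end{equation}

\smallskip
\noindent\emph{Step 3. A vector field with positive divergence.}
Put $X=\nabla\varphi$, $\kappa=3H\gamma\varphi$, $q=\Delta\varphi+\kappa$, and
$$g=2X\cdot\nabla w+qw,\qquad J=g\nabla w-|\nabla w|^2X+\tau^2|X|^2w^2X.$$
The product rule gives
\begin{align*}
\dv\big(g\nabla w-|\nabla w|^2X\big)&=g\Delta w+\big[2\varphi''(\nabla w,\nabla w)+\kappa|\nabla w|^2\big]+w\nabla q\cdot\nabla w,\\
\dv\big(|X|^2w^2X\big)&=g|X|^2w+\big[2\varphi''(X,X)-\kappa|X|^2\big]w^2.
\end{align*}
Since $\varphi''=\gamma\varphi(\theta''+\gamma\nabla\theta\otimes\nabla\theta)$, the first bracket is at least $H\gamma\varphi|\nabla w|^2$, and the second is at least $\gamma\varphi(2\gamma|\nabla\theta|^2-5H)|X|^2\ge c$. The equation $\Delta U=0$ means that $\Delta w+\tau^2|X|^2w=\tau(g-\kappa w)$. Hence
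$$\dv J\ge\tau g(g-\kappa w)+c|\nabla w|^2+c\tau^2w^2-C|w||\nabla w|.$$
Using $g(g-\kappa w)\ge-\kappa^2w^2/4$ and Young's inequality, we get $\dv J\ge c\tau^2w^2$ for $\tau\ge\tau_0$, where $\tau_0$ depends only on $G$ and $G_0$. As $w\in H^2(D)$, we have $J\in W^{1,1}(D)$. So, with $n$ the outer normal of $D$,
\begin{equation}\label{div}
c\tau^2\int_Dw^2\le\int_{\partial D}J\cdot n.
\end{equation}

\smallskip
\noindent\emph{Step 4. The flux.}
On $\{s=0\}$ we have $w=0$, so $J\cdot n=-\partial_s\varphi\,e^{2\tau\varphi}(\partial_sU)^2$. Since $\partial_s\varphi(0,x)>0$ for $x\notin G_0$,
\begin{equation}\label{f1}
\int_{\{s=0\}}J\cdot n\le Ce^{C\tau}|B\xi|^2.
\end{equation}

On $\{s=\ell\}$ we use $|J|\le C\tau^2e^{2\tau\varphi}(U^2+|\nabla U|^2)$. By \eqref{top}, $e^{2\tau\varphi}\le e^{-\beta\tau}\rho(2)$ there, for some $\beta>0$ depending only on $G$ and $G_0$. Thus \eqref{U1}, \eqref{U2} and \eqref{I} give
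\begin{equation}\label{f2}
\int_{\{s=\ell\}}J\cdot n\le C\tau^2re^{2\ell\sqrt r-\beta\tau}I.
\end{equation}

On $\Sigma$ we have $X=(\partial_s\varphi,-p\nu)$, where $p=\gamma\varphi|\nabla\eta|$ satisfies $c\le p\le C$ and $|\partial_s\varphi|\le p/4$. Therefore
\begin{align*}
J\cdot n&=-p(\partial_\nu w)^2+(2\partial_s\varphi\,\partial_sw+qw)\partial_\nu w+p|\nabla'w|^2-\tau^2p|X|^2w^2\\
&\le2p|\nabla'w|^2+(C-\tau^2p^3)w^2\\
&\le4p\rho|\nabla'U|^2+\big(C-\tfrac34\tau^2p^3\big)w^2.
\end{align*}
In the second line we completed the square in $\partial_\nu w$. In the third we used $|\nabla'w|^2\le2\rho|\nabla'U|^2+2\tau^2(\partial_s\varphi)^2w^2$. By \eqref{U2} and \eqref{I}, $\int_\Sigma\rho|\nabla'U|^2\le(2+2r)I$. After increasing $\tau_0$, we obtain
\begin{equation}\label{f3}
\int_\Sigma J\cdot n\le CrI-c\tau^2\int_\Sigma w^2.
\end{equation}

Insert \eqref{f1}--\eqref{f3} in \eqref{div}, use the last inequality of \eqref{I}, and divide by $\tau^2$:
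$$I\le C\big(r\tau^{-2}+re^{2\ell\sqrt r-\beta\tau}\big)I+Ce^{C\tau}|B\xi|^2.$$
Take $\tau=\Lambda\sqrt r$. As $\Lambda\to\infty$, the coefficient of $I$ on the right tends to $0$ uniformly in $r\ge1$. Fix $\Lambda\ge\tau_0$ for which it is at most $1/2$. Then $|\xi|^2\le I\le Ce^{C\sqrt r}|B\xi|^2$, which gives \eqref{spec} because $r\ge1$.
\end{proof}

\section{Controllability results}\label{sec4}

For $r\ge1$ and $\xi\in V_r$, inequality \eqref{spec} says that $\langle\Pi_rB\xi,\xi\rangle\ge e^{-K\sqrt r}|\xi|^2$. So $\Pi_rB$ is invertible on the finite-dimensional space $V_r$, and the operator $R_r=B(\Pi_rB|_{V_r})^{-1}\Pi_r$ satisfies
\begin{equation}\label{R}
BR_r=R_r,\qquad\Pi_r(\mathrm{Id}-R_r)=0,\qquad\|R_r\|\le e^{K\sqrt r}.
\end{equation}
In words, $R_r\xi$ vanishes outside $G_0$ and has the same low frequencies as $\xi$. We first use these operators to control the equation with $a=b=0$.

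\begin{prop}\label{prop:det}
There is $C_0>0$, depending only on $G$ and $G_0$, with the following property. If $s\in[0,T)$ and $\mu_s>0$, there are deterministic linear operators $F_s(t)$ on $\LL$, $s\le t\le T$, such that $(t,\xi)\mapsto F_s(t)\xi$ is Borel, $F_s=\chi_EBF_s$, $\|F_s(t)\|^2\le e^{C_0/\mu_s}$, and
\begin{equation}\label{det}
e^{(T-s)\A}\xi+\int_s^Te^{(T-t)\A}F_s(t)\xi\,dt=0\qquad\text{for all }\xi\in\LL.
\end{equation}
\end{prop}

\begin{proof}
Let $L=2K+2$ and $\alpha=KL+1$, so that $L^2\ge2\alpha$. For $k\ge0$, put $h_k=2^{-k-2}\mu_s$ and $r_k=(L/h_k)^2\ge1$. By \eqref{R}, both $h_k^{-1}R_{r_k}$ and $\mathrm{Id}-R_{r_k}$ have norm at most $e^{\alpha/h_k}$.

The function $t\mapsto\m(E\cap(s,t))$ is continuous, and $\sum_k2h_k=\mu_s$. So there are times
$$s=t_0<t_0'<t_1<t_1'<\dots<T$$
such that $E_k=E\cap(t_k,t_k')$ and $E\cap(t_k',t_{k+1})$ both have measure $h_k$. In particular, $t_{k+1}-t\ge h_k$ for $t\in E_k$. We define $f$ and the mild solution of $v'=\A v+f$, $v(s)=\xi$, successively on the intervals $[t_k,t_{k+1}]$, by
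$$f(t)=-\frac1{h_k}R_{r_k}e^{(t-t_k)\A}v(t_k)\quad\text{for }t\in E_k,\qquad f=0\quad\text{outside }\bigcup_kE_k.$$
Since $\m(E_k)=h_k$, Duhamel's formula can be written as
$$v(t_{k+1})=\frac1{h_k}\int_{E_k}e^{(t_{k+1}-t)\A}(\mathrm{Id}-R_{r_k})e^{(t-t_k)\A}v(t_k)\,dt.$$
The range of $\mathrm{Id}-R_{r_k}$ lies in $V_{r_k}^\perp$, and $r_kh_k\ge2\alpha/h_k$. Hence
$$|v(t_{k+1})|\le e^{-r_kh_k}e^{\alpha/h_k}|v(t_k)|\le e^{-\alpha/h_k}|v(t_k)|.$$
As $h_{k+1}=h_k/2$, this says that the sequence $e^{\alpha/h_k}|v(t_k)|$ is nonincreasing. Its $k$-th term bounds $|f|$ on $E_k$, so
$$|f(t)|\le e^{4\alpha/\mu_s}|\xi|\quad\text{for all }t,\qquad v(t_k)\to0.$$
Because $f$ is bounded, $v$ is defined and continuous on all of $[s,T]$. It vanishes at $\lim t_k$, and $f=0$ afterwards, so $v(T)=0$. Finally, $f(t)$ is linear in $\xi$ and jointly continuous on each $E_k\times\LL$. Take $F_s(t)\xi=f(t)$ and $C_0=8\alpha$.
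\end{proof}

Multiplying by $M_s$ turns this deterministic control into a control for \eqref{sys}.

\begin{proof}[Proof of Theorem \ref{thm:null}]
Let $\mu_s>0$ and $\xi\in L^2_{\F_s}(\Omega;\LL)$. Define
$$u_{s,\xi}(t)=M_s(t)F_s(t)\xi\quad\text{for }t>s,\qquad u_{s,\xi}(t)=0\quad\text{for }t\le s.$$
This process is progressively measurable. Conditioning on $\F_s$ and using \eqref{mom}, we find
\begin{equation}\label{cost}
|u_{s,\xi}|_{\mathcal U}^2\le e^{\delta T+C_0/\mu_s}\,\EE|\xi|^2.
\end{equation}
By \eqref{var} and \eqref{det}, any solution of \eqref{abs} on $[s,T]$ with this control satisfies
\begin{equation}\label{final}
\Y(T)=M_s(T)\,e^{(T-s)\A}\big(\Y(s)-\xi\big).
\end{equation}
The theorem is the case $s=0$, $\xi=\Y_0$.
\end{proof}

Other choices of $s$ and $\xi$ give the remaining results.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Assume that $\mu_s>0$ for all $s<T$. Fix $\Y_0$ and a target $\Y_T\in L^2_{\F_T}(\Omega;\LL)$, and let $\xi_s=\EE[\Y_T\mid\F_s]$. Leave the system uncontrolled up to time $s$, then apply $u_{s,\xi}$ with $\xi=\Y(s)-\xi_s$. By \eqref{final}, $\Y(T)=M_s(T)e^{(T-s)\A}\xi_s$. So \eqref{mom} gives
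$$\EE\big|\Y(T)-e^{(T-s)\A}\xi_s\big|^2\le\big(e^{\delta(T-s)}-2e^{-\delta(T-s)}+1\big)\EE|\Y_T|^2,$$
which tends to $0$ as $s\uparrow T$. Since $W$ is continuous, $\bigcup_{s<T}\F_s$ generates $\F_T$, and martingale convergence gives $\xi_s\to\Y_T$ in $L^2(\Omega;\LL)$. The contractions $e^{(T-s)\A}$ converge strongly to the identity on this space. Hence the final states $\Y(T)$ converge to $\Y_T$.

Conversely, assume that $\mu_s=0$ for some $s<T$. By \eqref{var}, $\Y(T)/M_s(T)$ is $\F_s$-measurable for every control. This property passes to $L^2$ limits of final states, by taking an almost surely convergent subsequence. It fails for the square-integrable target $M_s(T)\operatorname{sgn}(W(T)-W(s))\Psi_1$, which therefore cannot be approximated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Let $\Y$ solve \eqref{abs} on $[s,T]$ with $\Y(s)=\Z(s)$ and $u=u_{s,\Z(s)}$. Then $\Y(T)=0$ by \eqref{final}. Apply It\^o's product rule to $\langle\Y,\Psi_j\rangle\langle\Z,\Psi_j\rangle$. The drift terms containing $\lambda_j$, $a$ and $b$ cancel, and the stochastic integral has mean zero by the integrability recalled in Section \ref{sec2}. Taking expectations and summing over $j$, we obtain
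$$\EE|\Z(s)|^2=-\EE\int_s^T\chi_E\langle Bu,\Z\rangle\,dt
\le|u|_{\mathcal U}\int_{E\cap(s,T)}\big(\EE|z(t)|^2_{L^2(G_0)}\big)^{1/2}dt.$$
The result follows from \eqref{cost} with $\xi=\Z(s)$.
\end{proof}

\section{Conclusion}\label{sec5}

All three theorems of \cite{BEMO} follow from the solution formula \eqref{var} and one explicit family of controls. The operators $F_s$ do not depend on $a$ or $b$, and the bound on the null control depends on $E$ only through its measure. The proof relies on two features of \eqref{sys}.
\begin{itemize}
\item The coefficients act as scalars on $\LL$. Lemma \ref{lm:var} does not apply if they depend on $x$, or if they differ in the bulk and on the boundary. Some restriction is to be expected. On an interval with Dirichlet conditions, Huang and Liu \cite{HL} give a smooth noise coefficient for which one drift control is insufficient. On the torus, L\"u and Wang \cite{LW} obtain a positive result for uniformly analytic noise coefficients.
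\item The boundary equation contains surface diffusion. This puts $\nabla_\Gamma$ into \eqref{energy}, which is what bounds the lateral flux in \eqref{f3}. Our proof does not cover the equation without $\Delta_\Gamma$.
\end{itemize}

\end{document}
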